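# Stability and minimax estimation of bounds in continuous instrumental variable models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gunsilius (2018) expresses the sharp bounds on causal effects in a continuous instrumental variable model as values of linear programs over laws of response paths. We determine how accurately these values can be estimated. All variables lie in the unit interval, the instrument has a density bounded below, and the paths satisfy Hölder conditions with known constants, in moments or almost surely. The observable conditional density is $s$-Hölder and lies inside the model by a fixed margin. Our first result is that the bounds are locally Lipschitz in a multiscale norm of this density. Our main result is the exact minimax rate for estimating the bounds on all $[0,1]$-valued objectives simultaneously:
$$(\log n/n)^{\min\{(s-H)_+/(2s+1),\ s/(2s+3)\}},$$
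where $H$ is the Hölder exponent of the first stage. For Lipschitz paths and a large enough class of densities, the resulting exponent $(s-1)_+/(2s+1)$ is already optimal for a single counterfactual probability or mean. It is also optimal for the average treatment effect between any two doses other than the pair of endpoints.

## 1 Introduction

When a treatment $X$ is endogenous and heterogeneity is unrestricted, an instrument $Z$ in general only bounds the causal effect of $X$ on an outcome $Y$. For continuous variables, Theorem 1 of Gunsilius (2018) obtains the bounds from two infinite dimensional linear programs, which take the law of $(Y,X)$ given $Z$ as known. Using them with data raises two questions: (i) how much do the values move when this law is perturbed, and (ii) how well can they be estimated from $n$ observations?

The programs have a continuum of equality constraints, so an arbitrarily small error in the data can make them infeasible. They also have no known closed form. Existing estimators for them therefore solve relaxed, sampled or regularized programs.

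This article treats the exact programs. We assume that the observable density lies inside the model by a positive margin. Under the moment conditions of Gunsilius (2018), this holds whenever the density is positive and smooth and the true paths satisfy the conditions with room to spare.

We answer (i) with an explicit Lipschitz bound that holds for all bounded objectives at once. We answer (ii) with the exact minimax rate, including the logarithm, for estimating all the bounds simultaneously over a Hölder class. For Lipschitz paths, estimating even one counterfactual probability bound is, in the worst case and up to logarithms, as hard as estimating the derivative of a univariate regression function. The dimensions of $Y$ and $X$ then cost nothing, but one derivative in $Z$ is lost.

Section 2 sets up the model and reviews related work. Section 3 contains the stability result and Section 4 the minimax rates. Section 5 concludes, and the appendix collects notation and proofs. A running example, whose parts end with $\triangle$, gives the intuition.

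## 2 Formal setting and relation to the literature

A unit is a pair of continuous paths $x\mapsto Y_x$ and $z\mapsto X_z$, each mapping $[0,1]$ to itself. Let $\Omega$ be the space of such pairs with the supremum norm, and put $W_z=(Y_{X_z},X_z)$.

**Assumption 1 (Exclusion restriction).** *The instrument $Z\in[0,1]$ is independent of the paths, and $(Y,X)=W_Z$.*

**Assumption 2 (Hölder paths).** *The law of the paths lies in the set $\mathcal P^*$ of probability measures $\mu$ on $\Omega$ with*
$$\|Y_x-Y_{x'}\|_{L^\alpha(\mu)}\le L|x-x'|^{H'},\qquad \|X_z-X_{z'}\|_{L^\gamma(\mu)}\le K|z-z'|^{H}$$
*for all arguments. The constants $L,K>0$, $H,H'\in(0,1]$, $\alpha\in(1/H',\infty]$ and $\gamma\in(1/H,\infty]$ are known.*

For finite $\alpha$ and $\gamma$ this is Assumption 3 of Gunsilius (2018), with $H'=(1+\beta)/\alpha$ and $H=(1+\delta)/\gamma$. We omit only exponents above one, which force constant paths. We call the case $\alpha=\gamma=\infty$, $H=H'=1$ the *Lipschitz model*. The trinomial trees used for computation in that article produce Lipschitz paths with $L=K=1$.

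A finite measure on $\Omega$ *generates* a function $p(y,x|z)$ if, for every $z$, its image under $W_z$ has Lebesgue density $p(\cdot|z)$. Let $\mathcal A(p)$ be the set of $\mu\in\mathcal P^*$ that generate $p$. An *objective* is a Borel function $\varphi:\Omega\to[0,1]$. The programs are
$$\underline m(p,\varphi)=\inf_{\mu\in\mathcal A(p)}\int\varphi\,d\mu,\qquad \overline m(p,\varphi)=\sup_{\mu\in\mathcal A(p)}\int\varphi\,d\mu. \tag{1}$$
Theorem 1 of Gunsilius (2018) concerns $\varphi=\mathbb 1\{Y_{x_0}\le y^*\}$. Its Corollary 1 concerns the average treatment effect (ATE), which we rescale to $\varphi=(1+Y_{x_1}-Y_{x_0})/2$. Since $\underline m(p,\varphi)=1-\overline m(p,1-\varphi)$, every result below for $\overline m$ also holds for $\underline m$.

The programs (1) extend those of Balke & Pearl (1997). Gunsilius (2020) approximates them by sampling paths, and Kilbertus, Kusner & Silva (2020) by matching finitely many moments. Tan, Blanchet & Syrgkanis (2024) show that Lipschitz neural approximations give asymptotically valid bounds.

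The closest work is Costa & Gunsilius (2026). In a more general framework than ours, they analyze the approximation and sampling errors of an entropic estimator and prove its consistency. They also obtain a central limit theorem at fixed discretization and regularization. We are not aware of an earlier Lipschitz bound or minimax rate for the exact programs (1).

Stability and rates are known in other partially identified models. Chernozhukov, Lee & Rosen (2013) study intersection bounds and Voronin (2025) finite linear programs. Lin, Gao, Blanchet & Glynn (2026) study conditional transport bounds with smooth densities. Tan, Blanchet & Syrgkanis (2026) obtain rates in the generalized Roy model, where the bounds have closed forms.

Our proofs borrow the following ideas.

- Restoring feasibility by mixing with an interior point is due to Robinson (1975).
- Correcting a density through a flux follows Dacorogna & Moser (1990). Doing so scale by scale follows Ajtai, Komlós & Tusnády (1984) and Rivière & Ye (1996); see Niles-Weed & Berthet (2022) for its statistical use.
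- Fitting all local averages at once follows Nemirovski (2000).
- Moment-matching priors come from Lepski, Nemirovski & Spokoiny (1999) and Juditsky & Nemirovski (2002). For their construction from Chebyshev polynomials see Wu & Yang (2019).

The new ingredients are a correction that respects the exclusion restriction (Lemma 1) and an interior density at which the programs have a kink (Appendix B.5).

## 3 First result: Stability of the programs

Call a function *feasible* if a nonnegative multiple of an element of $\mathcal P^*$ generates it. Feasible functions form a convex cone. Every bounded nonnegative function that does not depend on $z$ is feasible, because constant paths generate it.

**Definition 1 (Margin).** *A conditional density $p$ has margin $\kappa\in(0,1)$ if $p-\kappa$ is feasible.*

In words, the data remain compatible with the model after a uniformly distributed share $\kappa$ of the population is removed. Some such condition is necessary for stability. If $p$ has no positive margin, then $p+t(p-1)$ is infeasible for every $t>0$. Under moment conditions, a margin follows from primitive assumptions.

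**Proposition 1 (Slack implies a margin).** *Let $\alpha,\gamma<\infty$. Suppose that $c\le p\le M$ for some $c>0$ and that $p$ is $H$-Hölder on $[0,1]^3$ with constant $M$. Suppose also that $p$ is generated by a law satisfying Assumption 2 with constants $\vartheta L$ and $\vartheta K$, where $\vartheta<1$. Then $p$ has a positive margin depending only on $c$, $M$, $\vartheta$ and the constants of Assumption 2.*

For a function $u(y,x|z)$ write
$$[u]_H=\sup_{y,x}\ \sup_{z\ne z'}\frac{|u(y,x|z)-u(y,x|z')|}{|z-z'|^H}.$$
The *level-$j$ cells* of a rectangle $R\subset[0,1]^2$ are the $4^j$ rectangles obtained by halving both sides $j$ times. A bounded Borel function on $R\times[0,1]$ is *$j$-balanced* if, for every $z$, it integrates to zero over each level-$j$ cell.

**Lemma 1 (Correction by two families of lines).** *Let $R$ have width $a$ and height $b$, and put $C_R=4(3+4b/(La))$. Let $u=\sum_ju_j$ be a finite sum in which $u_j$ is $j$-balanced and $\sum_j\|u_j\|_\infty\le 1/C_R$. Then $\mathbb 1_R+u$ is generated by units with the following properties: $W_z$ stays in $R$, the outcome path is $L$-Lipschitz, and the treatment path is $H$-Hölder with constant $C_R\sum_j2^{-j}[u_j]_H$.*

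The instrument cannot move the outcome directly, so mass can travel only along the graphs of outcome paths. We give half of the units flat outcome paths and the other half paths of slope $L$. Motion along these two families of lines produces every small perturbation. A perturbation that is balanced on small cells needs only short moves, which explains the factor $2^{-j}$.

For $R=[0,1]^2$, define
$$\|u\|_*=\inf\Big\{\sum_j\big(\|u_j\|_\infty+2^{-j}[u_j]_H\big):\ u=\sum_ju_j\text{ a finite sum},\ u_j\ j\text{-balanced}\Big\}.$$
If $u$ is a difference of conditional densities, then $\|u\|_\infty\le\|u\|_*\le\|u\|_\infty+[u]_H$.

**Proposition 2 (Lipschitz stability).** *Put $C_0=8(3+4/L)/\min\{1,K\}$. Let $p$ have margin $\kappa$, and let $q$ be a conditional density with $t:=C_0\|q-p\|_*<\kappa$. Then $q$ has margin $\kappa-t$, and*
$$\sup_\varphi|\overline m(q,\varphi)-\overline m(p,\varphi)|\le t/\kappa .$$

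## 4 Main result: Minimax rates for the bounds

### 4.1 Assumptions and intuition

We observe independent copies $(Y_i,X_i,Z_i)$, $i\le n$. Let $\Sigma(s,M)$ be the set of conditional densities with $\|p\|_{C^s}\le M$.

**Assumption 3 (Observable distribution).** *For given $s>0$, $M>1$ and $\kappa\in(0,1)$, the conditional density $p$ lies in $\Sigma(s,M)$ and has margin $\kappa$, and $P(Z\in I)\ge|I|/M$ for every interval $I\subset[0,1]$.*

Let $\mathcal F$ be the class of these distributions. Put
$$\varepsilon=\frac{\log n}{n},\qquad r_n=\varepsilon^{(s-H)_+/(2s+1)}+\varepsilon^{s/(2s+3)}.$$

**Running example (1).** Let $Z$ be a randomly prescribed dose, $X$ the dose taken, and $Y$ a health outcome. Suppose that the dose taken changes at most $K$ times as fast as the prescription. If average intake rises with slope $b$ at some prescription, then at least a share $b/K$ of the patients must be responding there. Derivatives in $z$ therefore restrict the composition of the population. Changes in fine features of $p(\cdot|z)$ are less restrictive, because small changes of dose explain them. Only the derivatives of coarse averages have to be estimated well, and this is a univariate problem. $\triangle$

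### 4.2 The formal result

Let $\mathcal C_n$ be the set of $q\in\Sigma(s,M)$ such that
$$\Big|\sum_{i:Z_i\in I}\Big(\mathbb 1\{(Y_i,X_i)\in Q\}-\int_Qq(\cdot|Z_i)\Big)\Big|\le4\sqrt{MN_I|Q|\log n}+4\log n \tag{2}$$
for all dyadic intervals $I$ and dyadic squares $Q$ with sides at least $1/n$. Here $N_I=\#\{i:Z_i\in I\}$.

Fix a sequence that is dense in $\Sigma(s,M)$ for the supremum norm, and let $\hat p$ be its first element in $\mathcal C_n$. If there is none, or if that element is infeasible, put $\hat p=1$. The construction uses $s$ and $M$, but neither $\kappa$ nor the objective.

**Theorem 1 (Minimax rate for all bounds).** *Under Assumptions 1–3 there are constants $c,C>0$ such that, for all large $n$,*
$$c\,r_n\ \le\ \inf_{\hat m}\ \sup_{P\in\mathcal F}\ E_P\sup_\varphi|\hat m(\varphi)-\overline m(p,\varphi)|\ \le\ C\,r_n .$$
*The infimum is over all families of estimators indexed by the objectives. The plug-in estimator $\hat m(\varphi)=\overline m(\hat p,\varphi)$ attains the upper bound.*

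The rate depends on Assumption 2 only through $H$. Uniformly consistent estimation of all the bounds is possible exactly when $s>H$. If $H\le2s/(2s+3)$, the rate is that of estimating $p$ in the supremum norm. Otherwise it is that of estimating $H$ derivatives of a univariate function.

**Corollary 1 (Confidence intervals).** *Let Assumptions 1 and 2 hold, let $p\in\Sigma(s,M)$, and let $q$ range over the feasible elements of $\mathcal C_n$. With probability at least $1-8n^{-2}$,*
$$[\underline m(p,\varphi),\overline m(p,\varphi)]\subset\big[\inf_q\underline m(q,\varphi),\ \sup_q\overline m(q,\varphi)\big]\quad\text{for all }\varphi.$$
*If Assumption 3 also holds and $n$ is large, then with probability at least $1-9n^{-2}$ the corresponding endpoints differ by at most $Cr_n$ for all $\varphi$.*

### 4.3 Rates for a single causal effect

The lower bound in Theorem 1 uses objectives that depend on $n$ and on the treatment path. One might hope that the usual causal effects are easier. Call $\varphi$ *standard* if it has one of two forms:

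(a) $\varphi=\zeta(Y_{x_0})$, where $\zeta:[0,1]\to[0,1]$ is monotone and not constant on $(0,1)$;

(b) $\varphi=(1+Y_{x_1}-Y_{x_0})/2$, where $x_0\ne x_1$ and $\{x_0,x_1\}\neq\{0,1\}$.

Form (a) covers the counterfactual mean, and the counterfactual distribution function at any $y^*\in(0,1)$. Write $\mathcal R_n(\varphi)=\inf_{\hat m}\sup_{P\in\mathcal F}E_P|\hat m-\overline m(p,\varphi)|$.

**Theorem 2 (One effect in the Lipschitz model).** *Consider the Lipschitz model with any $L,K>0$, a standard objective $\varphi$, and $s>0$. If $M$ is large enough and $\kappa$ is small enough, there are $c,C>0$ such that, for all large $n$,*
$$c\,\frac{\varepsilon^{(s-1)/(2s+1)}}{(\log n)^2}\le\mathcal R_n(\varphi)\le C\,\varepsilon^{(s-1)/(2s+1)}\quad\text{if }s>1,\qquad \mathcal R_n(\varphi)\ge c\quad\text{if }s\le1 .$$

**Running example (2).** A patient with $Y_{x_0}\le y^*$ can be observed only in the region $y\le y^*+L|x-x_0|$. We construct data for which the upper bound equals the probability of this region, so that no patient crosses its boundary at the optimum. Confined in this way, patients must pass through a certain range of doses at the maximal speed $K$. The data still have a margin, because other compositions of the population can use a route outside the region.

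Now make a small share $b$ of the observed mass oscillate in that range, with period $h$ in $z$. If the oscillation is slower than $K$, the bound is unaffected by it. If it is appreciably faster, the bound falls by an amount of order $b$. The two densities differ only by an amount of order $bh$. $\triangle$

A weaker lower bound holds in every model allowed by Assumption 2.

**Proposition 3 (No parametric rate).** *Let Assumptions 1 and 2 hold, let $\varphi$ be standard, and let $s>H$. If $M$ is large enough and $\kappa$ is small enough, then $\mathcal R_n(\varphi)\ge c\,\varepsilon^{s/(2s+1)}$ for some $c>0$ and all large $n$.*

In particular, no estimator achieves uniformly over $\mathcal F$ the $\sqrt n$ rate that appears in Proposition 6 of Gunsilius (2018).

## 5 Conclusion

At densities with a margin, the continuous instrumental variable programs are Lipschitz stable. Over Hölder classes, a plug-in estimator then attains the exact minimax rate for all bounds simultaneously. In the Lipschitz model the same exponent governs each standard causal effect.

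Three questions remain open. Theorem 2 leaves a factor $(\log n)^2$. Outside the Lipschitz model, we show only that the rate for a single standard objective lies between those of Proposition 3 and Theorem 1. Finally, our results are statistical and do not provide a fast algorithm for solving (1).

## A Notation

Let $r=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the maximum of the supremum norms of the partial derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Smooth means $C^\infty$, and $|\cdot|$ applied to a set is Lebesgue measure. Expectations of suprema are outer expectations. The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the distribution in $\mathcal F$.

Fix a smooth $\psi\ge0$ supported in $(0,1)$, with $|\psi'|\le1$ and $\psi'=1$ on $[1/8,3/8]$. Given $h$, put $\psi_j(z)=\psi(z/h-j+1)$. In all lower bounds $Z$ is uniform and $c_1>0$ is a small constant. The constants $C$ used to choose $c_1$ do not depend on it. We use the standard reductions from estimation to testing (Tsybakov 2009, Chapter 2).

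## B Proofs

### B.1 Proof of Lemma 1

*Splitting the perturbation.* Fix a level-$j$ cell $Q$ of width $a'$ and height $b'$. Let $v$ be the restriction of $u_j$ to $Q$, and suppress $z$. Put $\rho(y)=\int v(y,x)\,dx$, and let $P(y)$ be the integral of $\rho$ from the lower edge of $Q$ to $y$. Let $\beta(x)$ be the symmetric tent-shaped probability density on the horizontal side of $Q$. Define
$$v^{(2)}=\rho\beta+P\beta'/L,\qquad v^{(1)}=v-v^{(2)}.$$
Since $\int v^{(2)}dx=\rho$, the function $v^{(1)}$ integrates to zero along each horizontal chord of $Q$.

The Lipschitz function $B(y,x)=P(y)\beta(x)/L$ vanishes on the boundary of $Q$, because $v$ has integral zero. The derivative of $x\mapsto B(y_0+Lx,x)$ equals $v^{(2)}$ almost everywhere. Hence $v^{(2)}$ integrates to zero along each chord of slope $L$.

We have $|\rho|\le a'\|v\|_\infty$, $|P|\le a'b'\|v\|_\infty$, $\beta\le2/a'$ and $|\beta'|\le4/a'^2$. Both maps $v\mapsto v^{(i)}$ therefore have norm at most $C_R/4$ for the supremum norm. They are linear and act separately for each $z$, so the same bound holds for $[\cdot]_H$. Summing over cells and levels gives $u=u^{(1)}+u^{(2)}$ with $|u^{(i)}|\le1/4$.

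*Constructing the paths.* Take a line $y=y_0+Lx$ that meets $R$ for $x\in[x_-,x_+]$, and put
$$F_z(x)=\int_{x_-}^x\Big(\tfrac12+u^{(2)}(y_0+Lt,t|z)\Big)dt .$$
This function increases with slope at least $1/4$. Its final value $(x_+-x_-)/2$ does not depend on $z$. At each level only the last, incompletely crossed cell contributes to the integral of $u^{(2)}$. Therefore
$$|F_z(x)-F_{z'}(x)|\le\tfrac{C_R}4\sum_j2^{-j}[u_j]_H\,|z-z'|^H .$$
For $w\in[0,(x_+-x_-)/2]$, let $X_z=F_z^{-1}(w)$ and let $Y_x$ be $y_0+Lx$ clipped to $[0,1]$. These paths have the stated properties.

Give $(y_0,w)$ Lebesgue measure. The shear $(y_0,x)\mapsto(y_0+Lx,x)$ preserves area, so these units generate $\frac12\mathbb 1_R+u^{(2)}$. Horizontal lines generate $\frac12\mathbb 1_R+u^{(1)}$ in the same way. Add the two measures. $\square$

### B.2 Proofs of Propositions 1 and 2

*Proposition 1.* We first generate $p-c/2$ with finite pathwise constants. Put $p'=p-3c/4\ge c/4$, which has mass $m'=1-3c/4$ for each $z$. For an integer $k$ and $\theta\in[0,2)$, let
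$$f_\theta(x)=\operatorname{dist}(2kx+\theta,2\mathbb Z),\qquad m(\theta,z)=\int_0^1p'(f_\theta(x),x|z)\,dx .$$
On each interval of length $1/k$, $f_\theta$ maps the uniform law to the uniform law on $[0,1]$. Hölder continuity in $x$ thus gives $|m(\theta,z)-m'|\le Ck^{-H}$.

Take $\theta$ uniform and $Y_x=f_\theta(x)$. Let $X_z$ be the quantile, at an independent uniform level, of the density $p'(f_\theta(\cdot),\cdot|z)/m(\theta,z)$. This density is bounded below and $H$-Hölder in $z$, so $X_z$ is $H$-Hölder with constant $C$. Scaled to mass $m'$, these units generate
$$\tilde p(y,x|z)=p'(y,x|z)\cdot\frac12\sum_\pm\frac{m'}{m(\theta_\pm,z)},\qquad\theta_\pm=\pm y-2kx\ \bmod 2 .$$
The error $u=p'-\tilde p$ is $0$-balanced, with $\|u\|_\infty\le Ck^{-H}$ and $[u]_H\le C$. For a large fixed $k$, Lemma 1 generates $c/4+u$. Hence $p-c/2=\tilde p+(c/4+u)$ is generated by units with $L_1$-Lipschitz outcome paths and $H$-Hölder treatment paths of constant $K_1$. Here $L_1$ and $K_1$ depend only on the stated constants.

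Now $p-\lambda c/2=(1-\lambda)p+\lambda(p-c/2)$. After normalization, the corresponding mixture puts weight at most $\lambda$ on the new units. It lies in $\mathcal P^*$ once $\lambda L_1^\alpha\le(1-\vartheta^\alpha)L^\alpha$ and $\lambda K_1^\gamma\le(1-\vartheta^\gamma)K^\gamma$. $\square$

*Proposition 2.* We may assume $t>0$. We have $\|(q-p)/t\|_*=\min\{1,K\}/(2C_R)$ for $R=[0,1]^2$. By Lemma 1, both functions $1\pm(q-p)/t$ are feasible. Hence
$$q-(\kappa-t)=(p-\kappa)+t\big(1+(q-p)/t\big)$$
is feasible, which gives the margin.

The conditional densities $p_\pm=(p-\kappa)+\kappa(1\pm(q-p)/t)$ are also feasible, and
$$q=\Big(1-\frac t\kappa\Big)p+\frac t\kappa\,p_+,\qquad p=\frac{\kappa}{\kappa+t}\,q+\frac t{\kappa+t}\,p_- .$$
Replacing a share of at most $t/\kappa$ of the units therefore turns any element of $\mathcal A(p)$ into an element of $\mathcal A(q)$, and conversely. This changes the mean of an objective by at most $t/\kappa$. $\square$

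### B.3 Proof of the upper bound in Theorem 1 and of Corollary 1

We use a sampling inequality of a known type (Wendland & Rieger 2005) and include its proof.

**Lemma 2.** *Let $H\le\min\{s,1\}$ and $\|u\|_{C^s([0,1]^d)}\le2M$. Suppose that each closed dyadic cube of side $h$ contains a point at which $|u|\le Ah^s$. If $h\le h(s,d)$, then $\|u\|_\infty\le Ch^s$ and $u$ is $H$-Hölder with constant $Ch^{s-H}$, where $C=C(s,d,M,A)$.*

*Proof.* Call the given points marked. Let $D\subset[0,1]^d$ be any cube of side $\rho=mh$, and let $T$ be the degree-$r$ Taylor polynomial of $u$ at a point of $D$. Then $|u-T|\le C\rho^s$ on $D$. Equivalence of norms on polynomials gives $|\nabla T|\le C'\rho^{-1}\sup_D|T|$ on $D$, with $C'=C'(s,d)$.

For $m\ge2$, every point of $D$ is within $2\sqrt d\,h$ of a marked point of $D$. Fix $m\ge\max\{2,4\sqrt d\,C'\}$. Then
$$\sup_D|T|\le Ah^s+C\rho^s+\tfrac12\sup_D|T|,$$
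which proves the bound on $\|u\|_\infty$. That bound gives the Hölder estimate for points at distance at least $\rho$.

Points at distance $\delta<\rho$ lie in a common cube $D$. There the increment of $T$ is at most $C\rho^{s-1}\delta$. The increment of $u-T$ is at most $C\rho^{s-1}\delta$ if $s>1$, and at most $2M\delta^s$ if $s\le1$. Each is at most $C\rho^{s-H}\delta^H$. $\square$

*The good event.* Condition on the $Z_i$ and take $q=p$ in (2). The summands are independent, centered and bounded by one, with total variance at most $MN_I|Q|$. By Bernstein's inequality, the sum exceeds $\sqrt{10MN_I|Q|\log n}+\frac{10}3\log n$ in absolute value with probability at most $2n^{-5}$. There are at most $4n^3$ pairs $(I,Q)$. So, with probability at least $1-8n^{-2}$, $p$ satisfies all the inequalities (2) strictly. This proves the coverage statement. It also shows that $\mathcal C_n$ contains an element of the dense sequence.

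The remaining claims are trivial for $s\le H$, so let $s>H$. For large $n$, Chernoff's bound gives $N_I\ge n|I|/(2M)$ for all dyadic $I$ with $|I|\ge\varepsilon^{1/(2s+1)}$, except with probability $n^{-2}$. We work on the intersection of the two events.

*Local averages.* Let $q\in\mathcal C_n$ and $u=q-p$, and let $u_Q(z)$ be the average of $u(\cdot|z)$ over $Q$. Subtract (2) for $p$ from (2) for $q$. If $|I|\ge\varepsilon^{1/(2s+1)}$ and $|I||Q|\ge\varepsilon$, the mean of $u_Q(Z_i)$ over the $Z_i\in I$ is at most $C\sqrt{\varepsilon/(|I||Q|)}$ in absolute value. By the intermediate value theorem,
$$|u_Q(z)|\le C\sqrt{\varepsilon/(|I||Q|)}\quad\text{for some }z\in I. \tag{3}$$
By continuity, the same bound holds for $|u|$ at some point of the closure of $Q\times I$.

Choose $J$ with $2^{-J-1}<\varepsilon^{1/(2s+3)}\le2^{-J}$. For $j\le J$ put $h_j=(4^j\varepsilon)^{1/(2s+1)}$, so that $h_j\le\varepsilon^{1/(2s+3)}$. If $Q$ has level $j$ and $h_j\le|I|<2h_j$, the right side of (3) is at most $Ch_j^s$. Lemma 2 with $d=1$ gives
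$$\|u_Q\|_\infty\le Ch_j^s,\qquad[u_Q]_H\le Ch_j^{s-H}.$$
If $Q$ and $I$ both have side $2^{-J}$, the right side of (3) is at most $C2^{-Js}$. Lemma 2 with $d=3$ gives $\|u\|_\infty\le C2^{-Js}$ and $[u]_H\le C2^{-J(s-H)}$.

*Summing the scales.* Let $E_ju$ equal $u_Q$ on each level-$j$ cell $Q$, and note that $E_0u=0$. Put $u_j=E_{j+1}u-E_ju$ for $j<J$, and $u_J=u-E_Ju$. Each $u_j$ is $j$-balanced, and they sum to $u$. Therefore
$$\|u\|_*\le C\sum_{j\le J}\big(h_j^s+2^{-j}h_j^{s-H}\big)+C2^{-Js}.$$
The terms $h_j^s$ increase geometrically and sum to at most $C\varepsilon^{s/(2s+3)}$. The terms
$$2^{-j}h_j^{s-H}=\varepsilon^{(s-H)/(2s+1)}\,2^{-j(1+2H)/(2s+1)}$$
decrease geometrically. Hence $\|q-p\|_*\le Cr_n$ for every $q\in\mathcal C_n$.

For large $n$, Proposition 2 shows that every such $q$ is feasible and that all its bounds are within $Cr_n$ of the true ones. The exceptional event adds at most $9n^{-2}$ to the risk. $\square$

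### B.4 Proof of the lower bound in Theorem 1

The density $1$ has every margin below one. By Proposition 2, $\mathcal F$ therefore contains every conditional density $1+v$ for which $\|v\|_{C^s}$ and $\|v\|_*$ are small enough.

We also use the following fact. Let $p_j=p_0+v_j$, $j\le N$, be densities for which the $v_j$ have disjoint supports. Then $\int p_ip_j/p_0=1$ for $i\neq j$, and so
$$\chi^2\Big(\frac1N\sum_jP_j^n,\ P_0^n\Big)\le\frac1N\exp\Big(n\max_j\int v_j^2/p_0\Big). \tag{4}$$

*The first term of $r_n$.* Put $\bar s=\max\{s,H\}$, $N=\lceil\varepsilon^{-1/(2\bar s+1)}\rceil$, $h=1/N$ and
$$p_j=1+c_1h^{\bar s}\psi_j(z)(x-\tfrac12).$$
For small $c_1$ these densities belong to $\mathcal F$, and (4) with $p_0=1$ tends to zero. It suffices to find, for each $j$, an objective whose upper bounds at $1$ and at $p_j$ differ by at least $ch^{\bar s-H}$.

Let $z_j=(j-7/8)h$, $0<\ell\le h/4$ and $D=(X_{z_j+\ell}-X_{z_j})/(K\ell^H)$. The mean of $D$ is zero under every law in $\mathcal A(1)$. Under every law in $\mathcal A(p_j)$ it equals
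$$\delta(\ell)=c_1h^{\bar s-1}\ell^{1-H}/(12K).$$
If $\gamma=\infty$, then $|D|\le1$ almost surely. Take $\ell=h/4$ and let $\varphi$ be $(1+D)/2$ clipped to $[0,1]$.

If $\gamma<\infty$, we build a law $\mu\in\mathcal A(1)$ that exhausts the moment condition. Outcome paths are constant, uniform and independent of the treatment paths. Half of the units have
$$X_z=U+d\cos(\Theta+4\pi z/h),$$
where $U$ and $\Theta$ are independent and uniform on $[1/4,3/4]$ and $[0,2\pi]$, and $d\le1/4$. Their treatment density $f$ does not depend on $z$ and is at most $2$. The other half have constant treatment paths with density $2-f$. For every $\ell>0$,
$$\|X_{z+\ell}-X_z\|_{L^\gamma(\mu)}=c_\gamma d\,|\sin(2\pi\ell/h)|,\qquad|X_{z+\ell}-X_z|\le2d\,|\sin(2\pi\ell/h)|,$$
where $c_\gamma>0$ depends only on $\gamma$.

Choose $d$ so that $\sup_{\ell>0}c_\gamma d|\sin(2\pi\ell/h)|\ell^{-H}=K$. Then $d$ is of order $h^H$, so $d\le1/4$ for large $n$. Also $\mu\in\mathcal A(1)$, and $|D|\le2/c_\gamma$ under $\mu$. Put
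$$C_1=(2/c_\gamma)^\gamma+2/c_\gamma,\qquad\varphi_0=\min\{|D|^\gamma-D,\ C_1\}\in[-1,C_1].$$
The mean of $\varphi_0$ is $E_\mu|D|^\gamma$ under $\mu$. It is at most $1-\delta(\ell)$ under every law in $\mathcal A(p_j)$.

If $H<1$, the supremum defining $d$ is attained at $\ell=\lambda h$, where $\lambda\in(0,1/4]$ depends only on $H$. There $E_\mu|D|^\gamma=1$. If $H=1$, then $\delta(\ell)$ does not depend on $\ell$, and $E_\mu|D|^\gamma\to1$ as $\ell\to0$. In both cases, $\varphi=(1+\varphi_0)/(1+C_1)$ with a suitable $\ell$ gives the required difference.

*The second term of $r_n$.* We may assume $s>H$. Let $k=\lceil\varepsilon^{-1/(2s+3)}\rceil$ and $h=1/k$, and cut $[0,1]^2$ into $k^2$ squares $Q$. Let $b_Q$ be $\psi(y)\psi'(x)$ with its arguments rescaled to $Q$, and put $Q^+=\{b_Q>0\}$. For a map $\mathbf j$ from squares to $\{1,\dots,k\}$, define
$$p_{\mathbf j}=1+c_1h^s\sum_Qb_Q(y,x)\psi_{\mathbf j(Q)}(z),\qquad\varphi_{\mathbf j}=\mathbb 1\{W_{z_Q}\in Q^+\text{ for some }Q\},$$
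where $z_Q=(\mathbf j(Q)-5/8)h$. For small $c_1$ these densities belong to $\mathcal F$. The union bound gives
$$\overline m(p_{\mathbf j'},\varphi_{\mathbf j})\le\sum_Q\int_{Q^+}p_{\mathbf j'}(\cdot|z_Q).$$
Equality holds for $\mathbf j'=\mathbf j$. Indeed, Lemma 1 applied to each square generates $p_{\mathbf j}$ by admissible units that never leave their square, and for these units the events in the union are disjoint. Hence, if $\mathbf j$ and $\mathbf j'$ differ on at least half of the squares,
$$\overline m(p_{\mathbf j},\varphi_{\mathbf j})-\overline m(p_{\mathbf j'},\varphi_{\mathbf j})\ge ch^s .$$

A Hamming ball of radius $k^2/2$ contains at most $2^{k^2}k^{k^2/2}$ maps. A greedy choice therefore gives at least $(\sqrt k/2)^{k^2}$ maps that pairwise differ on at least half of the squares. The logarithm of this number is at least $ck^2\log n$, with $c$ independent of $c_1$. The Kullback–Leibler divergence of each $P_{\mathbf j}^n$ from the uniform law is at most $n\int(p_{\mathbf j}-1)^2\le Cc_1^2k^2\log n$. For small $c_1$, Fano's inequality gives a risk of at least $ch^s$. $\square$

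### B.5 Proof of Theorem 2

The upper bound follows from Theorem 1, since $(s-1)/(2s+1)<s/(2s+3)$. We prove the lower bound in six steps.

**Step 1: An envelope for the objective.** The model and $\mathcal F$ are invariant under $x\mapsto1-x$ and under $y\mapsto1-y$. We may thus assume that $x_0<1$, that $\zeta$ is nonincreasing in case (a), and that $x_1<x_0$ in case (b). In case (b), put $\zeta(t)=(1+\min\{1-t,L(x_0-x_1)\})/2$. In both cases $\varphi\le\zeta(Y_{x_0})$ for every admissible unit.

Write $\xi=x-x_0$, and define
$$T(y,x)=(y-L|\xi|)_+,\qquad S_t=\{\xi\ge0,\ T\le t\}.$$
Every admissible unit has $Y_{x_0}\ge T(W_z)$. Let $\Psi(y,x)$ be the largest value of $\varphi$ among admissible outcome paths with $Y_x=y$. In case (a), $\Psi=\zeta(T)$. In case (b),
$$2\Psi=1+\min\{1-T,\ y+L|x-x_1|-T,\ L(x_0-x_1)\}.$$
In both cases $\Psi=\zeta(T)$ for $\xi\ge0$.

Below we specify outcome paths only on the range of the treatment path, and $T(W_z)$ will be constant in $z$. We *complete* such a path by setting $Y_{x_0}=T(W_z)$ and taking the largest $L$-Lipschitz extension with values in $[0,1]$. If the treatment path is constant or stays in $\{\xi\ge0\}$, the completed unit has $\varphi=\Psi(W_z)$ for all $z$.

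Let $\nu$ be the Stieltjes measure of $-\zeta$ on $(0,1)$. Choose $0<t_1<t_2<1$ with $\nu([t_1,t_2])>0$. Then choose $\ell>0$ such that $x_0+9\ell\le1$, $7L\ell\le t_1$ and $t_2+10L\ell<1$. The *bottleneck* is the closed set
$$\mathcal N=S_{t_2}\cap\{4\ell\le\xi\le6\ell\}.$$

**Step 2: The base density.** Choose the following smooth objects:

- a density for $V$ on $[0,\infty)$ that is positive on $[0,t_2+L\ell]$ and zero beyond $t_2+2L\ell$;
- a density for $U$ that is supported in $[\ell,8\ell]$ and is a positive constant on $[2\ell,7\ell]$;
- a nondecreasing $\sigma$ with $\sigma(0)=0$ and $\sigma=1$ on $[L\ell,\infty)$;
- a function $\tau:[0,1]\to[0,\ell]$ with $|\tau'|\le K$ and $\tau(z)=Kz$ on an interval $I=[0,z_*]$, $z_*>0$.

With $U$ and $V$ independent, the *stream* consists of the units
$$X_z=x_0+U+\tau(z),\qquad Y_x=V+\sigma(V)L(\xi-\ell)\quad(\ell\le\xi\le9\ell).$$
They have $T(W_z)=(V-L\ell)_+$ for all $z$. Since $\partial Y_x/\partial V\ge1$, the stream generates a smooth conditional density $a$. This density is positive on $\mathcal N$. It depends on $z$ only in the columns $R_1=\{\ell\le\xi\le3\ell\}$ and $R_2=\{7\ell\le\xi\le9\ell\}$.

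Let $q(y,x)$ be a smooth probability density whose zero set is exactly $\mathcal N$. Put $p_0=(1-\lambda)q+\lambda a$ for some $\lambda\in(0,1/2]$. This density is smooth and positive on the cube.

We claim that $p_0$ has a margin if $\lambda$ is small. Let $R_3=\{y\ge t_2+10L\ell\}$. The three rectangles $R_i$ are disjoint from $\mathcal N$, so $q\ge q_*>0$ on their union. Put $u=a-a(\cdot|0)$ and $m(z)=\int_{R_1}u$. For $i=1,2$, let $g_i$ be the uniform density on $R_i\cap R_3$. Then $u$ is the sum of
$$u_1=u\mathbb 1_{R_1}-mg_1,\qquad u_2=u\mathbb 1_{R_2}+mg_2,\qquad u_3=m(g_1-g_2).$$
Each $u_i$ is $0$-balanced on $R_i$ and Lipschitz in $z$. For small $\lambda$, Lemma 1 shows that each function $(q_*/8)\mathbb 1_{R_i}+\lambda u_i$ is feasible.

Subtracting these three functions from $p_0$ leaves $p_0(\cdot|0)-(q_*/8)\sum_i\mathbb 1_{R_i}$. This remainder does not depend on $z$. It is at least $q_*/8$ on the rectangles and at least $\min p_0$ elsewhere. The claim follows, and we fix such a $\lambda$.

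**Step 3: The perturbations.** Let $e(y)$ be a smooth density supported in $(0,L\ell)$. Let $w(x)$ be a smooth density supported in $\{4\ell<\xi<5\ell\}$ that equals a constant $w_0>0$ on a neighborhood of a nondegenerate compact interval $J$. Cut $I$ into $N$ blocks of small length $h$, and put $\eta(z)=Kh\sum_{j\le N}\psi_j(z)$. For $\theta\in[-1,2]^N$ and $z$ in block $j$, define
$$e_\theta(y,x|z)=e(y)\Big[\frac{1+\theta_j}2w(x-\eta(z))+\frac{1-\theta_j}2w(x+\eta(z))\Big].$$
For $z>z_*$ put $e_\theta=e(y)w(x)$. Finally let
$$p^\theta=(1-b)p_0+b\,e_\theta,\qquad b=c_1h^{(s-1)_+}.$$
Derivatives of $e_\theta$ of order $i\ge1$ are $O(h^{1-i})$. Hence $\|p^\theta-p_0\|_{C^s}\le Cc_1$ and $\|p^\theta-p_0\|_*\le Cb$. For small $c_1$, large $M$ and small $\kappa$, every $p^\theta$ is thus positive and, by Proposition 2, belongs to $\mathcal F$.

We have $T=0$ on the support of $e_\theta$, and $T$ is constant along each stream unit. Therefore $m_*=\int\Psi\,p^\theta(\cdot|z)$ depends on neither $z$ nor $\theta$, and $\overline m(p^\theta,\varphi)\le m_*$. Moreover,
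$$\overline m(p^\theta,\varphi)=m_*\qquad\text{if }\theta\in[-1,1]^N. \tag{5}$$
To see this, generate $q$ by constant treatment paths and $a$ by the stream. Generate $e_\theta$ by units whose outcome is constant along the treatment path, with density $e$, and which have $X_z=U'\pm\eta(z)$. Here $U'$ has density $w$, and the sign on block $j$ is positive with probability $(1+\theta_j)/2$; all these variables are independent. Completing all units as in Step 1 gives (5).

**Step 4: The kink.** We show that, for every $\theta\in[-1,2]^N$,
$$\overline m(p^\theta,\varphi)\le m_*-c\,bh\sum_j(\theta_j-1)_+ . \tag{6}$$
Fix $\mu\in\mathcal A(p^\theta)$ and put $\Delta_t(z)=\mu(W_z\in S_t,\ Y_{x_0}>t)$. For every $z$,
$$m_*-\int\varphi\,d\mu\ \ge\ E\big[\mathbb 1\{X_z\ge x_0\}\big(\zeta(T(W_z))-\zeta(Y_{x_0})\big)\big]\ \ge\ \int\Delta_t(z)\,\nu(dt). \tag{7}$$
The last step uses $\zeta(t')-\zeta(t'')\ge\nu((t',t''))$ for $t'\le t''$, and the fact that $\{T=t\}$ is a null set for $t>0$.

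Fix $t\in[t_1,t_2]$ and let $A=\{Y_{x_0}\le t\}$. On $A$, the inequality $X_z\ge x_0$ implies $W_z\in S_t$. So, for every bounded $G$ that vanishes for $\xi<0$,
$$\Big|E[\mathbb 1_AG(W_z)]-\int_{S_t}G\,p^\theta(\cdot|z)\Big|\le\|G\|_\infty\Delta_t(z). \tag{8}$$

Let $F_0(x)$ and $F_1(x)$ be smooth distribution functions whose densities are supported in $J$ and in $\{5\ell<\xi<6\ell\}$, respectively. Then $F_0\ge F_1$. Let $\chi(y)$ be smooth and nonincreasing, equal to $1$ for $y\le6L\ell$ and to $0$ for $y\ge7L\ell$. Put
$$G_0=F_0,\qquad G_1=\chi F_1+(1-\chi)F_0 .$$
Both functions are nondecreasing in $x$ and in $y$. They describe two cuts across the bottleneck. The first passes through the support of $e_\theta$, while $G_1$ vanishes near that support.

Let $\mathcal D=K\partial_x+KL\partial_y$. For each unit define
$$d_i(z)=(\mathcal DG_i)(W_z)-\frac d{dz}G_i(W_z).$$
The path $X_z$ is $K$-Lipschitz and $Y_{X_z}$ is $KL$-Lipschitz in $z$. Hence $0\le d_i\le C$ for almost every $z$.

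Stream units have $d_0=d_1=0$ on $I$. Indeed, their treatment moves at speed $K$. Wherever $\partial_yG_1\neq0$ we have $y\ge6L\ell\ge L\xi$, which forces $V\ge L\ell$, so there their outcome moves at speed $KL$.

The function $\Phi=G_0-G_1$ is supported in $\{y\le7L\ell,\ 4\ell\le\xi\le6\ell\}$, a subset of $S_t\cap\mathcal N$. For almost every $z\in I$,
$$\Gamma(z):=E[d_1(z)-d_0(z)]=\frac d{dz}\int\Phi\,p^\theta(\cdot|z)-\int(\mathcal D\Phi)\,p^\theta(\cdot|z).$$
The right side is linear in $p^\theta$, so we evaluate it on each component. The component $q$ contributes zero because it vanishes on $\mathcal N$. The component $a$ contributes zero because stream units have $d_0=d_1=0$. Near the support of $e_\theta$ we have $\Phi=F_0$, and $w(x\pm\eta)=w_0$ on $J$. On block $j$ this gives $\Gamma=bw_0(\theta_j\eta'-K)$. Since $\eta'=K$ on a quarter of each block,
$$\int_I\Gamma_+\,dz\ge\tfrac14Kw_0\,bh\sum_j(\theta_j-1)_+ . \tag{9}$$

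Next, $d_1-d_0$ vanishes unless $W_z\in S_t$, and it is at most $d_1$. Therefore
$$\Gamma_+(z)\le E[\mathbb 1_Ad_1(z)]+C\Delta_t(z).$$
The event $A$ does not depend on $z$, so
$$\int_IE[\mathbb 1_Ad_1]\,dz=\int_IE[\mathbb 1_A\mathcal DG_1(W_z)]\,dz-E[\mathbb 1_AG_1(W_{z_*})]+E[\mathbb 1_AG_1(W_0)].$$
Use (8) to replace each expectation on the right by an integral over $S_t$. The result is a linear functional of $p^\theta$ that vanishes on each component:

- For $q$, the two boundary terms cancel, and $\mathbb 1_{S_t}\mathcal DG_1$ is supported in $\mathcal N$.
- For $a$, each stream unit has $d_1=0$ and a constant value of $\mathbb 1_{S_t}(W_z)$.
- For $e_\theta$, the function $G_1$ vanishes near the support.

Only the errors from (8) remain. Hence
$$\int_I\Gamma_+\,dz\le C\Big(\int_I\Delta_t(z)\,dz+\Delta_t(0)+\Delta_t(z_*)\Big),$$
where $C$ does not depend on $t$, $h$, $\theta$ or $\mu$. Integrate over $t\in[t_1,t_2]$ with respect to $\nu$, and apply (7) and (9). This proves (6).

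If $s\le1$, compare $\theta\equiv0$ with $\theta\equiv2$. By (5) and (6) the bounds differ by at least $c\,c_1z_*$. The laws of the sample are within $Cnh$ in total variation. Letting $h\to0$ proves this case. From now on, $s>1$.

**Step 5: Two priors.** Let $k=\lceil\log n\rceil$ and $\theta_*=1+k^{-2}$. Let $\lambda_i$ be the values at $\theta_*$ of the Lagrange polynomials for the nodes $\omega_i=\cos(i\pi/k)$, $0\le i\le k$. They sum to one and have signs $(-1)^i$. The Chebyshev polynomial of degree $k$ equals $(-1)^i$ at $\omega_i$. Evaluating it at $\theta_*$ gives
$$\sum_i|\lambda_i|=\cosh(k\operatorname{arcosh}\theta_*)\le\cosh\sqrt2<3 .$$
The measures $\sum_i(\lambda_i)_+\delta_{\omega_i}$ and $\delta_{\theta_*}+\sum_i(-\lambda_i)_+\delta_{\omega_i}$ have the same moments up to order $k$, and their common mass is at most $2$. Normalize them to $\pi_0$ and $\pi_1$. Then $\pi_0$ is supported in $[-1,1]$, and $\pi_1(\{\theta_*\})\ge1/2$.

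Take $N=\lceil\varepsilon^{-1/(2s+1)}\rceil$ and draw the $\theta_j$ independently from one of the priors. Under $\pi_0$ the bound equals $m_*$, by (5). Under $\pi_1$, with probability tending to one, at least $N/4$ coordinates equal $\theta_*$. By (6), the bound is then at most $m_*-cbk^{-2}$.

**Step 6: The priors cannot be distinguished.** Given the $Z_i$, both mixture laws are products over blocks. Suppose that block $j$ contains $n_j$ observations. Its likelihood ratio relative to $\theta_j=0$ is
$$\prod_{i\le n_j}(1+\theta_jv_i)=\sum_m\theta_j^m\sigma_m .$$
Here the $v_i$ are independent, centered and bounded by $Cbh$ under $\theta_j=0$, and the $\sigma_m$ are their elementary symmetric polynomials. The $\sigma_m$ are orthogonal, and $E\sigma_m^2\le\binom{n_j}m(Cbh)^{2m}$.

The terms with $m\le k$ cancel between the two priors. The remaining moments differ by at most $2^{m+1}$. Since $n_j$ is binomial, $E\binom{n_j}m\le(enh/m)^m$. Summing over blocks and applying Jensen's inequality bounds the total variation distance between the mixtures by
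$$N\Big(\sum_{m>k}\Big(\frac{Cnb^2h^3}m\Big)^m\Big)^{1/2}.$$
We have $nb^2h^3=c_1^2nh^{2s+1}\le c_1^2\log n$. For small $c_1$ each ratio is at most $e^{-4}$, and the distance is at most $Nn^{-2}\to0$.

The method of two fuzzy hypotheses now gives $\mathcal R_n(\varphi)\ge cbk^{-2}\ge c\,\varepsilon^{(s-1)/(2s+1)}(\log n)^{-2}$. $\square$

### B.6 Proof of Proposition 3

Apply the reflections of Step 1 above. A standard objective depends only on the outcome path. Freezing each treatment path at its value at $z$ therefore shows that
$$\overline m(p,\varphi)\le\overline m(p(\cdot|z),\varphi)\quad\text{for every }z. \tag{10}$$
Mixing laws shows that $\overline m(\cdot,\varphi)$ is concave.

We next find smooth positive densities $q_0$ and $q_1$, independent of $z$, with $g:=\overline m(q_0,\varphi)-\overline m(q_1,\varphi)>0$. By the Kolmogorov–Chentsov tightness criterion (Kallenberg 2002, Corollary 16.9), the modulus of continuity of the outcome path tends to zero in probability, uniformly over $\mathcal P^*$. If $q_1$ is sufficiently concentrated near $(y,x)=(1,x_0)$, then $Y_{x_0}$ is therefore close to $1$ in probability, uniformly over $\mathcal A(q_1)$.

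In case (a), pick $y_0<y_1$ in $(0,1)$ with $\zeta(y_0)>\zeta(y_1)$. Let $q_0$ put almost all its mass on $\{y<y_0\}$ and generate it by constant paths. Up to arbitrarily small errors, $\overline m(q_0,\varphi)\ge\zeta(y_0)$ and $\overline m(q_1,\varphi)\le\zeta(y_1)$.

In case (b), take $q_0=1$. Generate it by constant treatment paths and clipped outcome lines of slope $-L$. This gives $\overline m(q_0,\varphi)>1/2$, whereas $\overline m(q_1,\varphi)\le1/2$ up to an arbitrarily small error.

Now let $N=\lceil\varepsilon^{-1/(2s+1)}\rceil$, $h=1/N$ and $p_j=q_1+c_1h^s\psi_j(z)(q_1-q_0)$. The density $q_1$ has a positive margin, and $\|p_j-q_1\|_*\le Ch^{s-H}\to0$. So $q_1$ and all the $p_j$ belong to $\mathcal F$ when $M$ and $n$ are large and $\kappa$ is small. Concavity and (10), at a point where $\psi_j\ge1/4$, give
$$\overline m(p_j,\varphi)\le\overline m(q_1,\varphi)-c_1h^sg/4 .$$
For small $c_1$, the bound (4) with $p_0=q_1$ tends to zero. Hence $\mathcal R_n(\varphi)\ge ch^s$. $\square$
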